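\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\begin{document}
\title[Equivalent couplings with infinitely many marginals]{Equivalent couplings with infinitely many marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P^*$ be the law of a Markov process $(\pi_t:0\le t\le 1)$. For each $t$, let $\mu_t$ be a probability measure having density $f_t$ with respect to the law of $\pi_t$. Suppose $P^*$ satisfies a continuity condition and an isoperimetric condition, both of which hold for Brownian motion and for uniformly elliptic diffusions with bounded H\"older coefficients. We show that a probability measure $P\sim P^*$ with marginals $\mu_t$ exists if and only if the process $f_t(\pi_t)$ has a version with strictly positive, lower semicontinuous paths. A finitely additive $P\sim P^*$ with these marginals exists if and only if $\essinf_tf_t(\pi_t)>0$ a.s. In that case, the largest possible mass of its $\sigma$-additive part is
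$$\inf_t\,\lim_{\delta\downarrow 0}\,\int\essinf_{\abs{s-t}\le\delta}f_s(\pi_s)\,dP^*.$$
In particular, every jointly continuous flow of positive probability densities on $\mathbb{R}^d$, however rough in time, is the flow of marginals of a Brownian motion with a drift $b$ such that $\int_0^1\abs{b_t}^2dt<\infty$ a.s. For Markov chains with positive transition densities, product measures included, a coupling $P\ll P^*$ exists if and only if $\int\liminf_nf_n(\pi_n)\,dP^*=1$.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Which marginal distributions can be obtained from a given stochastic process by an equivalent change of measure? The question arises whenever a model has to be fitted to prescribed marginals without altering its null sets. In the language of mass transportation, one asks for a coupling equivalent to a reference probability.

For finitely many marginals, Rigo \cite{RIGO} treats the absolutely continuous version of the problem in two stages. He first obtains a finitely additive solution, and then a $\sigma$-additive one when all but one of the marginals of the reference are discrete. He closes by asking for analogous results with equivalence in the place of absolute continuity. Here, we settle the equivalence problem, both finitely additive and $\sigma$-additive, for {\em infinitely many} marginals and for a class of Markov references which includes Wiener measure. We also compute the exact gap between the two problems. Unlike in \cite{RIGO}, martingale constraints are not considered.

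As in \cite{RIGO}, we write {\em f.a.p.} for finitely additive probability, and we reserve the word {\em measure} for $\sigma$-additive set functions.

\subsection{The framework}\label{frame}
Let $I=[0,1]$ or $I=\{1,2,\ldots\}$. Let $(\Omega,\mathcal{A})$ be the product of the measurable spaces $(\Omega_t,\mathcal{A}_t)$, $t\in I$, with coordinate maps $\pi_t$. We fix a probability measure $P^*$ on $\mathcal{A}$ and we let $P_t^*=P^*\circ\pi_t^{-1}$. The expectation $E$ and the term ``a.s.'' refer to $P^*$ unless otherwise stated.

The data are a non-empty set $T\subset I$ and, for each $t\in T$, a probability measure $\mu_t\ll P_t^*$. Define
\begin{gather*}
f_t=\frac{d\mu_t}{dP_t^*},\quad\quad F_t=f_t(\pi_t),
\\M=\bigl\{\text{f.a.p.'s }Q\text{ on }\mathcal{A}:Q\circ\pi_t^{-1}=\mu_t\text{ for all }t\in T\bigr\},
\end{gather*}
and let $\Gamma$ be the set of $\sigma$-additive members of $M$. Relations such as $Q\ll P^*$ and $Q\sim P^*$ are meant in terms of null sets. For $Q\in M$, we also let
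$$a(Q)=\sup\bigl\{E(Z):Z\ge 0,\,ZP^*\le Q\bigr\},$$
where $ZP^*$ is the measure with density $Z$. If $Q\in\Gamma$, then $a(Q)$ is the mass of the absolutely continuous part of $Q$. If $Q\ll P^*$, it is the mass of the $\sigma$-additive part of $Q$. Our problems are:
\begin{itemize}
\item[(i)] Decide whether $Q\sim P^*$ for some $Q\in M$;
\item[(ii)] Decide whether $P\sim P^*$ for some $P\in\Gamma$;
\item[(iii)] Find the largest value of $a(Q)$.
\end{itemize}

For two marginals, problems (i) and (ii) are studied in \cite{BPR}, \cite{BPRS}, along the lines of Strassen \cite{STR}. For infinitely many marginals, the results we are aware of impose more on the coupling. If $P^*$ is a product measure and $P$ is required to be one too, the answer is Kakutani's theorem \cite{KAK}. If $P^*$ is a diffusion and $P$ is required to have finite entropy relative to $P^*$, the answer comes from the theory of Nelson processes; see Carlen \cite{CAR}, F\"ollmer \cite{FOL}, and Cattiaux and L\'eonard \cite{CL}. Roughly speaking, such a $P$ exists if and only if $\mu_0$ has finite relative entropy and $(\mu_t)$ solves the forward equation of $P^*$ perturbed by a drift of finite energy. This is the closest earlier work. Finite entropy is also the setting of the Br\"odinger problem \cite{ACLZ}, \cite{BRO}. In another direction, F\"ollmer, Wu and Yor \cite{FWY} construct measures $P\ne P^*$ equivalent to Wiener measure and having its own marginals.

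\subsection{Content of this paper}
Let $I=[0,1]$. For $J\subset\mathbb{R}$, define
$$m(J)=\essinf_{t\in J\cap T}F_t,$$
with $m(J)=\infty$ if $J\cap T=\emptyset$. This is the essential infimum of a family of random variables. It agrees a.s. with the infimum over a suitable countable subset of $J\cap T$, and it does not depend on the versions of the $f_t$. Let
\begin{gather}\label{kappa}
\xi=m(I),\quad\quad\kappa(t)=\lim_{\delta\downarrow 0}E\bigl\{m([t-\delta,t+\delta])\bigr\},\quad\quad\kappa=\inf_{t\in I}\kappa(t).
\end{gather}
Note that $\kappa\le 1$, since $\kappa(t)\le E(F_t)=1$ for $t\in T$.

Suppose $P^*$ is Markov and {\em regular}, in the sense of Subsection \ref{reg}. Our main result (Theorem \ref{main}) states that
\begin{align*}
Q\sim P^*\text{ for some }Q\in M\quad&\Longleftrightarrow\quad\xi>0\text{ a.s.},
\\P\sim P^*\text{ for some }P\in\Gamma\quad&\Longleftrightarrow\quad\xi>0\text{ a.s. and }\kappa=1.
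\end{align*}
Moreover, if $\xi>0$ a.s., the answer to (iii) is $\kappa$. The set $T$ is arbitrary. If $T=[0,1]$, the second condition says that $(F_t)$ has a version with strictly positive, lower semicontinuous paths.

Thus, once finite entropy is given up, the forward equation disappears, and so does any differentiability in time. For instance, let $P^*$ be the law of a Brownian motion with a standard normal initial value. Non-degenerate Gaussian marginals are then attained by some $P\sim P^*$ if and only if their means and covariances are continuous in $t$. In general, $P$ cannot be taken Markov (Example \ref{gauss}). On the other hand, $\kappa$ can be any number in $(0,1]$, so that problems (i) and (ii) are really different (Example \ref{lil}).

The formula for (iii) is a max-flow min-cut theorem in the spirit of \cite{FF}. Mass travels along the paths of $P^*$, the $\mu_t$ are capacities, and the claim is that the only cuts which matter are located at deterministic times. To prove it, we attach to a limit of cuts a potential $U_t$, which is a function of $\pi_t$ and has finite variation in $t$. An isoperimetric inequality then forces $U_t$ to be nearly deterministic on a dense set of times. The idea that a non-constant function of Brownian motion cannot have finite variation is classical; see e.g. \cite{CJPS}.

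Discrete time is easier, and it is treated in Section \ref{disc}. For a product measure $P^*$, we find that $P\ll P^*$ for some $P\in\Gamma$ if and only if
$$\sum_nP_n^*(f_n<1-\epsilon)<\infty\quad\quad\text{for all }\epsilon>0.$$
This is what Kakutani's criterion becomes when the coupling is allowed to be dependent.

\section{Preliminaries}

For $J\subset I$, let $\F_J=\sigma(\pi_t:t\in J)$. We use the abbreviations $\F_t=\sigma(\pi_t)$, $\F_{\le t}$, $\F_{\ge t}$ and
$$E_tZ=E(Z\mid\F_t).$$
Random variables which agree a.s. are identified, $\norm{\cdot}$ is the norm of $L_2(P^*)$, and $\infty\cdot 0=0$. A {\em subsolution} is a random variable $Z\ge 0$ such that
$$E_tZ\le F_t\quad\text{a.s. for each }t\in T.$$
If $Q\in M$ and $ZP^*\le Q$, then $Z$ is a subsolution. If $Z$ is a subsolution with $E(Z)=1$, then $ZP^*\in\Gamma$.

We need two classical theorems. The minimax theorem \cite{FAN} allows one to exchange $\max_x$ and $\inf_y$ for a real function on a product of convex sets, provided the function is affine in each variable and continuous in $x$, and $x$ ranges over a compact Hausdorff set. Koml\'os' theorem \cite{KOM} states that an $L_1$-bounded sequence has a subsequence all of whose further subsequences converge a.s., in the Ces\`aro sense, to the same integrable limit.

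\subsection{Finitely additive probabilities}\label{fap}
The f.a.p.'s on $\mathcal{A}$ form a compact space under setwise convergence, and $\{Q:Q\ll P^*\}$ is a closed subset. The next fact is known (compare \cite{BPR}) and we include the short proof.

\begin{lem}\label{part}
If $Q$ is a f.a.p. and $P^*\ll Q$, then $ZP^*\le Q$ for some $Z$ such that $Z>0$ a.s.
\end{lem}

\begin{proof}
The lattice infimum
$$(Q\wedge P^*)(A)=\inf\bigl\{Q(B)+P^*(A\setminus B):B\in\mathcal{A},\,B\subset A\bigr\}$$
is finitely additive and bounded by $P^*$. Hence, it is of the form $ZP^*$. Suppose $A=\{Z=0\}$ has $P^*(A)>0$. For $j\ge 1$, take $B_j\subset A$ such that $Q(B_j)+P^*(A\setminus B_j)<2^{-j-1}P^*(A)$. Then $Q(\cap_jB_j)=0<P^*(\cap_jB_j)$, a contradiction.
\end{proof}

\subsection{Markov references}
From now on, $P^*$ is {\em Markov}: for each $t$, the $\sigma$-fields $\F_{\le t}$ and $\F_{\ge t}$ are conditionally independent given $\F_t$. Consequently,
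\begin{gather}\label{two}
E_tZ=E\bigl\{E(Z\mid\F_{\ge t})\mid\F_{\le t}\bigr\}.
\end{gather}
Applying Doob's inequality twice, as in Rota \cite{ROTA}, gives
\begin{gather}\label{rota}
\bigl\lVert\,\esssup_{t\in I}\abs{E_tZ}\,\bigr\rVert\le 4\,\norm{Z}.
\end{gather}

\begin{lem}\label{pos}
If $Q\sim P^*$ for some $Q\in M$, then $\xi=m(I)>0$ a.s.
\end{lem}

\begin{proof}
By Lemma \ref{part}, there is a subsolution $Z>0$. For $\delta>0$ and $t\in T$, we have $F_t\ge\delta\,\{1-E_t1(Z<\delta)\}$. Hence, \eqref{rota} yields $P^*(\xi<\delta/2)\le 64\,P^*(Z<\delta)$. Now let $\delta\downarrow 0$.
\end{proof}

\begin{lem}\label{insert}
Let $Y$ and $Y'$ be real random variables with $Y\le Y'$ a.s. If $Y$ is $\F_{\ge t}$-measurable and $Y'$ is $\F_{\le t}$-measurable, then $Y\le V\le Y'$ a.s. for some $\F_t$-measurable $V$.
\end{lem}

\begin{proof}
For rational $q$, let $B_q=\{P^*(Y>q\mid\F_t)>0\}$. Conditional independence gives $P^*(Y>q\mid\F_t)\,P^*(Y'<q\mid\F_t)=0$. Therefore, up to null sets, $\{Y>q\}\subset B_q\subset\{Y'\ge q\}$. Take $V(\omega)=\sup\{q:\omega\in B_q\}$.
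\end{proof}

\subsection{Regular references}\label{reg}
Let $I=[0,1]$. We say that the Markov reference $P^*$ is {\em regular} if it satisfies the following two conditions.
\begin{itemize}
\item[(A)] For each $Z\in L_2(P^*)$, the map $t\mapsto E_tZ$ is continuous in $L_2(P^*)$.
\item[(B)] For each $\alpha>0$ and each compact $K\subset(0,1)$, there is $c>0$ such that
$$P^*(B\,\triangle\,C)\ge c\,\sqrt{t-s}$$
whenever $s<t$ belong to $K$, $B\in\F_s$, $C\in\F_t$ and $\alpha\le P^*(C)\le 1-\alpha$.
\end{itemize}
Condition (B) says that the process crosses every boundary at least at the Brownian rate. It is a weak form of the semigroup isoperimetric inequalities of \cite{LED}.

\begin{lem}\label{cont}
Under {\rm (A)}, for all $Z\in L_2(P^*)$ and $t\in I$,
$$\lim_{\delta\downarrow 0}\,\bigl\lVert\,\esssup_{\abs{s-t}\le\delta}\abs{E_sZ-E_tZ}\,\bigr\rVert=0.$$
\end{lem}

\begin{proof}
Fix $t$. By \eqref{rota}, the variables $Z$ with this property form a closed linear subspace. Let $r>0$ and
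\begin{gather}\label{prod}
Z=Z_1Z_2,\quad Z_1\in L_\infty(\F_{\le t-r}),\quad Z_2\in L_\infty(\F_{\ge t+r}),
\end{gather}
where a factor is constant if its set of times is empty. If $\abs{s-t}<r$, then
$$E_sZ=(E_sZ_1)(E_sZ_2),\quad E_sZ_1=E(Z_1\mid\F_{\ge s}),\quad E_sZ_2=E(Z_2\mid\F_{\le s}).$$
Thus, the two factors are a bounded reverse martingale and a bounded martingale. By Doob's inequality and (A), their oscillations on $\abs{s-t}\le\delta$ go to $0$ in $L_2$. It remains to see that the products \eqref{prod} span a dense subspace of $L_2(P^*)$. They do so in $L_2(\F_{I\setminus\{t\}})$. This is the whole space, because (A) gives $Y=\lim_{s\rightarrow t,\,s\ne t}E_sY$ for every $Y\in L_2(\F_t)$.
\end{proof}

\begin{lem}\label{iso}
Assume {\rm (B)}. For each $\beta>0$ and each compact $K\subset(0,1)$, there is $c>0$ with the following property. Let $s<t$ belong to $K$, and let $\psi'$ and $\psi$ be $[0,1]$-valued and measurable with respect to $\F_s$ and $\F_t$, respectively. Then
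$$E\abs{\psi-E(\psi)}\ge\beta\quad\Longrightarrow\quad E\abs{\psi-\psi'}\ge c\,\sqrt{t-s}.$$
\end{lem}

\begin{proof}
Comparing $\psi$ with an independent copy gives
$$\beta\le 2\int_0^1P^*(\psi>u)\,P^*(\psi\le u)\,du.$$
Hence, both probabilities are at least $\beta/4$ on a set of levels $u$ of Lebesgue measure at least $\beta$. Apply (B), with $\alpha=\beta/4$, in the formula
$$E\abs{\psi-\psi'}=\int_0^1P^*\bigl(\{\psi'>u\}\,\triangle\,\{\psi>u\}\bigr)\,du.$$
\end{proof}

We call $P^*$ an {\em elliptic diffusion} if it is the law of a Markov process $X$ in $\mathbb{R}^d$, with continuous paths and any initial distribution, whose transition density $p(s,x;t,y)$ is jointly continuous for $s<t$ and satisfies
\begin{gather}\label{aron}
\frac{1}{C_0\,(t-s)^{d/2}}\,e^{-C_0\frac{\abs{x-y}^2}{t-s}}\le p(s,x;t,y)\le\frac{C_0}{(t-s)^{d/2}}\,e^{-\frac{\abs{x-y}^2}{C_0(t-s)}}
\end{gather}
for some constant $C_0$. Examples are Brownian motion, uniformly elliptic diffusions with bounded H\"older coefficients, and those generated by uniformly elliptic operators in divergence form with bounded measurable coefficients; see \cite{ARO}, \cite{MPZ}. In this case, we identify $\pi_t$ with $X_t$ and we regard any measure $P\ll P^*$ as a law on continuous paths.

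\begin{lem}\label{diff}
Every elliptic diffusion is regular.
\end{lem}

\begin{proof}
To prove (A), fix $t$. By continuity of the paths, the products \eqref{prod} span a dense subspace, so it suffices to consider them. For suitable bounded functions $g_1,\,g_2$ and for $\abs{s-t}<r$,
\begin{gather*}
E_sZ_1=\frac{\int g_1(x)\,p(t-r,x;s,X_s)\,P^*_{t-r}(dx)}{\int p(t-r,x;s,X_s)\,P^*_{t-r}(dx)},
\\E_sZ_2=\int p(s,X_s;t+r,y)\,g_2(y)\,dy,
\end{gather*}
unless the factor is constant. Both are bounded continuous functions of $(s,X_s)$, and (A) follows.

To prove (B), write $B=\{X_s\in B'\}$ and $C=\{X_t\in C'\}$. The positive constants $c_1,\,c_2$ below depend only on $P^*$, $\alpha$ and $K$. Take a ball $\Lambda$, of diameter $\ell$, such that $P^*(X_u\in\Lambda)\ge 1-\alpha/2$ for all $u$. By \eqref{aron}, the densities of $X_u$, $u\in K$, are uniformly bounded above and away from $0$ on $\Lambda$. Hence, the volumes of $\Lambda\cap C'$ and $\Lambda\setminus C'$ are bounded below, and
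$$\int_\Lambda\int_\Lambda\abs{1_{C'}(x)-1_{C'}(y)}\,dx\,dy\ge c_1.$$
Let $N$ be an even integer with $1\le N\sqrt{t-s}\le 3$. Set $z_i=x+(i/N)(y-x)$, and let $h_i=1_{C'}$ for even $i$ and $h_i=1_{B'}$ for odd $i$. The integrand above is at most $\sum_{i<N}\abs{h_i(z_i)-h_{i+1}(z_{i+1})}$. The map $(x,y)\mapsto(z_i,z_{i+1})$ has Jacobian $N^{-d}$ and takes values in
$$\Delta=\bigl\{(z,z')\in\Lambda^2:\abs{z-z'}\le\ell/N\bigr\}.$$
On $\Delta$, the density of $(X_s,X_t)$ is at least $c_2N^d$, again by \eqref{aron}. Therefore,
$$c_1\le N^{d+1}\iint_\Delta\abs{1_{B'}(z)-1_{C'}(z')}\,dz\,dz'\le\frac{N}{c_2}\,P^*(B\,\triangle\,C).$$
\end{proof}

\section{Equivalent couplings in continuous time}

Throughout this section, $I=[0,1]$.

\subsection{Results}
The definitions of $m(J)$, $\xi$, $\kappa$ and subsolution make sense for any family $(F_t:t\in T)$ of non-negative integrable variables such that $F_t$ is $\F_t$-measurable. Lemmas \ref{key} and \ref{attain} are stated for such families, without requiring $E(F_t)=1$. The first contains the main step.

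\begin{lem}\label{key}
Assume {\rm (B)} and $\xi>0$ a.s. If $0\le\gamma<\kappa$, there is a bounded subsolution $Z$ with $E(Z)>\gamma$.
\end{lem}

\begin{proof}
Suppose that $E(Z)\le\gamma$ for every bounded subsolution $Z$. We divide the argument into four steps.

{\em Step 1: a limit of cuts.} Let $\mathcal{G}$ be the set of families $g=(g_t:t\in T)$ such that each $g_t$ is bounded, non-negative and $\F_t$-measurable, and $g_t=0$ for all but finitely many $t$. The set $\{Z:0\le Z\le n\}$ is weakly compact in $L_2(P^*)$. By the minimax theorem,
\begin{align*}
\gamma&\ge\max_{0\le Z\le n}\,\inf_{g\in\mathcal{G}}\,\Bigl\{E(Z)+\sum_tE\bigl((F_t-Z)\,g_t\bigr)\Bigr\}
\\&=\inf_{g\in\mathcal{G}}\,\Bigl\{\sum_tE(F_t\,g_t)+n\,E\Bigl(1-\sum_tg_t\Bigr)^+\Bigr\}.
\end{align*}
Choose $g^n\in\mathcal{G}$ for which the last expression in braces is at most $\gamma+1/n$. Let $D$ be the set of dyadic rationals in $[0,1]$, and define
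$$A_0^n=0,\quad\quad A_t^n=\sum_{r\le t}g_r^n\quad\text{for }t\in D,\ t>0.$$
Since $E(\xi A_1^n)\le\gamma+1$, each sequence $(A_t^n:n\ge 1)$ is bounded in $L_1$ for the finite measure $(\xi\wedge 1)P^*$, which is equivalent to $P^*$. By Koml\'os' theorem and a diagonal argument, there is a subsequence along which the Ces\`aro means of $A_t^n$ converge a.s. to a finite limit $A_t$, for every $t\in D$. (This way of taking limits of increasing processes is familiar from \cite{KRA}.)

For $s<t$ in $D$, the increment $A_t-A_s$ is non-negative and $\F_{[s,t]}$-measurable. Since $E(1-A_1^n)^+\rightarrow 0$, convexity and Fatou's lemma give $A_1\ge 1$ a.s. Moreover, $m([s,t])\le F_r$ a.s. for $r\in[s,t]\cap T$. Hence, Fatou's lemma also gives
\begin{gather}\label{cost}
\sum_{j<N}E\bigl\{m([t_j,t_{j+1}])\,(A_{t_{j+1}}-A_{t_j})\bigr\}\le\gamma
\end{gather}
whenever $t_0<\ldots<t_N$ belong to $D$.

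{\em Step 2: the potential.} For $t\in D$, let $U_t$ be the largest $\F_t$-measurable variable such that $U_t\le A_t\wedge 1$ a.s., that is, the essential supremum of all such variables. Then $0\le U_t\le 1$, $U_0=0$ and $U_1=1$. If $s<t$, the variable $U_t-(A_t-A_s)$ is $\F_{\ge s}$-measurable and does not exceed $A_s\wedge 1$, which is $\F_{\le s}$-measurable. By Lemma \ref{insert}, it does not exceed $U_s$. Thus,
\begin{gather}\label{pot}
(U_t-U_s)^+\le A_t-A_s\quad\quad\text{a.s. for all }s<t\text{ in }D.
\end{gather}

{\em Step 3: the potential is nearly deterministic on a dense set.} Let $\beta>0$, and let $K\subset(0,1)$ be a compact interval of length $\ell>0$ with endpoints in $D$. We claim that
\begin{gather}\label{det}
E\abs{U_t-E(U_t)}<\beta\quad\quad\text{for some }t\in K\cap D.
\end{gather}
Suppose not. Let $c$ be the constant given by Lemma \ref{iso} for $\beta/2$ and $K$. Fix $\eta\in(0,\beta/8)$ and take $\theta>0$ such that $P^*(\xi<\theta)\le\eta$. Let $N$ be a power of $2$ and let $t_0<\ldots<t_N$ divide $K$ into equal parts.

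Inequality \eqref{cost} gives little information where $m$ is small, so we introduce a cutoff. Define
$$H_j=\bigl\{m([t_j,t_{j+1}])\ge\theta\bigr\},\quad\quad\varphi_j=P^*\bigl(H_j\cap\ldots\cap H_{N-1}\mid\F_{t_j}\bigr),\quad\quad\varphi_N=1.$$
Then $E(\varphi_j)\ge 1-\eta$. Since $H_j\in\F_{[t_j,t_{j+1}]}$, the Markov property gives $\varphi_j=E_{t_j}(1_{H_j}\varphi_{j+1})$. Letting $R_j=1_{H_j}\varphi_{j+1}-\varphi_j$, it follows that
$$E(R_j^2)+E\bigl(1_{H_j^c}\,\varphi_{j+1}^2\bigr)=E(\varphi_{j+1}^2)-E(\varphi_j^2).$$
Summing over $j$,
\begin{gather}\label{energy}
\sum_{j<N}E(R_j^2)+\sum_{j<N}E\bigl(1_{H_j^c}\,\varphi_{j+1}^2\bigr)=1-E(\varphi_0^2)\le 2\,\eta.
\end{gather}

Let $\psi_j=\varphi_j^2\,U_{t_j}$. This variable is $\F_{t_j}$-measurable and $E\abs{\psi_j-U_{t_j}}\le 2\eta$. Hence, $E\abs{\psi_j-E(\psi_j)}\ge\beta-4\eta\ge\beta/2$, and Lemma \ref{iso} yields
\begin{gather}\label{low}
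\sum_{j<N}E\abs{\psi_{j+1}-\psi_j}\ge c\,\sqrt{\ell N}.
\end{gather}
On the other hand, arguing separately on $H_j$ and $H_j^c$,
$$(\psi_{j+1}-\psi_j)^+\le 1_{H_j^c}\,\varphi_{j+1}^2+2\,\abs{R_j}+1_{H_j}\,(U_{t_{j+1}}-U_{t_j})^+.$$
We bound the first two terms by \eqref{energy} and the Cauchy--Schwarz inequality, and the third by \eqref{cost} and \eqref{pot}. This gives
$$\sum_{j<N}E(\psi_{j+1}-\psi_j)^+\le 2\eta+2\sqrt{2\eta N}+\gamma/\theta.$$
Since $\abs{x}=2x^+-x$ and $\abs{\psi_N-\psi_0}\le 1$, comparison with \eqref{low} shows that
$$c\,\sqrt{\ell N}\le 1+4\eta+4\sqrt{2\eta N}+2\gamma/\theta.$$
Letting $N\rightarrow\infty$, we get $c\sqrt{\ell}\le 4\sqrt{2\eta}$. As $c$ does not depend on $\eta$, this is false for small $\eta$. Hence, \eqref{det} holds.

{\em Step 4: conclusion.} Fix $\gamma'\in(\gamma,\kappa)$. Every point of $[0,1]$ has a neighborhood $J$ such that $E\{m(J)\}>\gamma'$. By compactness and monotone convergence, there are an integer $k$ and a constant $L$ such that
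$$E\{m(J_i)\wedge L\}>\gamma'\quad\text{for }i=0,\ldots,k,\quad\text{where }J_i=\Bigl[\frac{i-1}{k},\frac{i+1}{k}\Bigr].$$
Given $\beta>0$, use \eqref{det} to choose dyadic points $s_i\in((i-1)/k,\,i/k)$, $1\le i\le k$, such that $E\abs{U_{s_i}-E(U_{s_i})}<\beta$. Let $s_0=0$, $s_{k+1}=1$ and $u_i=E(U_{s_i})$. Then $[s_i,s_{i+1}]\subset J_i$, $u_0=0$ and $u_{k+1}=1$. By \eqref{cost} and \eqref{pot},
\begin{align*}
\gamma&\ge\sum_{i=0}^kE\bigl\{(m(J_i)\wedge L)\,(U_{s_{i+1}}-U_{s_i})^+\bigr\}
\\&\ge\gamma'\sum_{i=0}^k(u_{i+1}-u_i)^+-2(k+1)L\beta\,\ge\,\gamma'-2(k+1)L\beta.
\end{align*}
Letting $\beta\downarrow 0$ gives $\gamma\ge\gamma'$, a contradiction.
\end{proof}

Lemma \ref{key} provides subsolutions of almost maximal mass. They need not be uniformly integrable, so we cannot simply pass to the limit. Instead, we add up subsolutions of successive remainders.

\begin{lem}\label{attain}
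Let $P^*$ be regular. Then $E(Z)\le\kappa$ for every subsolution $Z$. If $\xi>0$ a.s., there is a subsolution $Z$ such that $Z>0$ a.s. and $E(Z)=\kappa$.
\end{lem}

\begin{proof}
Let $Y$ be a bounded subsolution. Define $F_t'=F_t-E_tY$, and let $m'$, $\xi'$, $\kappa'$ correspond to the family $(F_t')$. If $J=[t-\delta,t+\delta]$ meets $T$, then
$$\abs{m'(J)-m(J)+E_tY}\le\esssup_{\abs{s-t}\le\delta}\abs{E_sY-E_tY}\quad\text{a.s.}$$
Otherwise, $m'(J)=m(J)=\infty$. By Lemma \ref{cont}, $\kappa'(t)=\kappa(t)-E(Y)$ for all $t$, so that
\begin{gather}\label{sub}
\kappa'=\kappa-E(Y).
\end{gather}
Since $\kappa'\ge 0$, the first assertion follows by taking $Y=Z\wedge n$ and letting $n\rightarrow\infty$.

Now let $\xi>0$ a.s. If $2Y$ is also a subsolution, then $F_t'\ge F_t/2$. In this case, $\xi'>0$ a.s. and $\kappa'\ge E(\xi')>0$. We start with $Y_0=(\xi\wedge 1)/2$, noting that $\xi\wedge 1$ is a subsolution. Once $Y_0,\ldots,Y_n$ have been chosen, consider the family $F_t-\sum_{j\le n}E_tY_j$. By \eqref{sub}, its constant \eqref{kappa} is
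$$\kappa_n=\kappa-\sum_{j\le n}E(Y_j).$$
By induction, its essential infimum is a.s. positive. Lemma \ref{key} then provides a bounded $Y_{n+1}$ such that $2Y_{n+1}$ is a subsolution for this family and $E(Y_{n+1})\ge\kappa_n/4$. Thus, $\kappa_{n+1}\le 3\kappa_n/4$, and $Z=\sum_nY_n$ has the required properties.
\end{proof}

We now return to $F_t=f_t(\pi_t)$ and solve problems (i)-(ii)-(iii).

\begin{thm}\label{main}
Let $P^*$ be a regular Markov reference. Let $T\subset[0,1]$ be non-empty and $\mu_t\ll P_t^*$ for each $t\in T$. Then:
\begin{itemize}
\item[(a)] There is $Q\in M$ such that $Q\ll P^*$;
\item[(b)] There is $Q\in M$ such that $Q\sim P^*$ if and only if $\xi>0$ a.s.;
\item[(c)] There is $P\in\Gamma$ such that $P\sim P^*$ if and only if $\xi>0$ a.s. and $\kappa=1$;
\item[(d)] $a(Q)\le\kappa$ for all $Q\in M$. If $\xi>0$ a.s., then
$$\max_{P\in\Gamma}\,a(P)=\max_{Q\in M,\,Q\sim P^*}a(Q)=\kappa.$$
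\end{itemize}
\end{thm}

\begin{proof}
The inequality in (d) follows from Lemma \ref{attain}. Together with Lemma \ref{pos}, it proves the ``only if'' parts of (b) and (c). If $\xi>0$ a.s. and $\kappa=1$, the subsolution $Z$ of Lemma \ref{attain} satisfies $ZP^*\in\Gamma$ and $ZP^*\sim P^*$. This proves (c).

To prove (a), take a finite non-empty $S\subset T$ and $\epsilon\in(0,1)$. The marginals $(1-\epsilon)\mu_t+\epsilon P_t^*$, $t\in S$, satisfy the conditions in (c). Hence, they are attained by some $P_{S,\epsilon}\sim P^*$. Any cluster point of this net, as $S\uparrow T$ and $\epsilon\downarrow 0$, belongs to $M$ and vanishes on the $P^*$-null sets.

Finally, let $\xi>0$ a.s. and take $Z$ as in Lemma \ref{attain}. If $\kappa=1$, nothing is left to prove. Otherwise, define
$$\nu_t=\frac{\mu_t-(ZP^*)\circ\pi_t^{-1}}{1-\kappa}\quad\quad\text{for }t\in T.$$
Each $\nu_t$ is a probability measure and $\nu_t\ll P_t^*$. If $R$ is a f.a.p. with marginals $\nu_t$, then $Q=ZP^*+(1-\kappa)R$ belongs to $M$ and $a(Q)=\kappa$. If $R$ is a product measure, then $Q\in\Gamma$. If $R\ll P^*$, which is possible by (a), then $Q\sim P^*$.
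\end{proof}

When all the marginals are prescribed, condition (c) can be read on the paths of $(F_t)$.

\begin{cor}\label{lsc}
Let $P^*$ be a regular Markov reference and $T=[0,1]$. There is $P\in\Gamma$ such that $P\sim P^*$ if and only if $(F_t)$ has a version whose paths are lower semicontinuous functions from $[0,1]$ into $(0,\infty]$.
\end{cor}

\begin{proof}
Let $(G_t)$ be such a version. Each $m(J)$ is a.s. the infimum of $G$ over a countable subset of $J$. Hence, $\xi\ge\min_tG_t>0$ a.s. Moreover, for each $t$, we have $\lim_nm([t-1/n,t+1/n])\ge G_t$ a.s., so that $\kappa(t)=1$.

Conversely, suppose $\xi>0$ a.s. and $\kappa=1$. Fix a version of $m(J)$, positive everywhere, for each closed interval $J$ with rational endpoints. Let $G_t$ be the supremum of $m(J)$ over those $J$ whose interior contains $t$. The paths of $G$ are positive and lower semicontinuous. Since $G_t\le F_t$ a.s. and $E(G_t)=\kappa(t)=1$, we have $G_t=F_t$ a.s. Now apply Theorem \ref{main}(c).
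\end{proof}

\begin{cor}\label{bm}
Let $q:[0,1]\times\mathbb{R}^d\rightarrow(0,\infty]$ be lower semicontinuous, with $\int q(t,x)\,dx=1$ for all $t$. There is a process
$$X_t=X_0+W_t+\int_0^tb_s\,ds,$$
with $W$ a Brownian motion, $b$ adapted and $\int_0^1\abs{b_s}^2ds<\infty$ almost surely, such that $X_t$ has density $q(t,\cdot)$ for every $t$. Its law can be taken equivalent to that of $X_0+W$.
\end{cor}

\begin{proof}
Let $P^*$ be the law of a Brownian motion with a standard normal initial value. The density of $P_t^*$ is positive and continuous on $[0,1]\times\mathbb{R}^d$. By Lemma \ref{diff} and Corollary \ref{lsc}, some $P\sim P^*$ has the required marginals. Replacing the initial law of $P^*$ by $q(0,x)\,dx$ does not change its null sets. Finally, under any $P\sim P^*$, the coordinate process has the stated form by Girsanov's theorem; see \cite[Chap. 7]{LS}.
\end{proof}

As soon as equivalent couplings exist, there are enough of them to attain the Kantorovich infimum in the limit, at least for the following costs.

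\begin{cor}\label{transport}
Let $P^*$ be an elliptic diffusion and $T=[0,1]$. Suppose some member of $\Gamma$ is equivalent to $P^*$. If $h=h_0(\pi_{t_1},\ldots,\pi_{t_k})$, where $t_1<\ldots<t_k$ and $h_0$ is bounded and uniformly continuous, then
$$\inf_{P\in\Gamma,\,P\sim P^*}\int h\,dP=\inf_{P\in\Gamma}\int h\,dP.$$
\end{cor}

\begin{proof}
The $\mu_t$ are the marginals of a continuous process, so $t\mapsto\mu_t$ is weakly continuous. Fix $R\in\Gamma$ and $\epsilon>0$, and write $\mu(\phi)=\int\phi\,d\mu$. Take continuous functions $\phi_1,\ldots,\phi_r$ on $\mathbb{R}^d$, bounded away from $0$ and with sum $1$, such that each measure
$$\lambda_i=\sum_{l=1}^r\frac{(\phi_l\,\mu_{t_i})\otimes(\phi_l\,\mu_{t_i})}{\mu_{t_i}(\phi_l)},\quad\quad i=1,\ldots,k,$$
gives mass less than $\epsilon$ to $\{\abs{x-y}>\epsilon\}$. To get them, take a partition of unity in which one function vanishes on a large ball and the others have supports of diameter less than $\epsilon$. Then mix it, with a small weight, with the constant partition.

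For $j=(j_1,\ldots,j_k)\in\{1,\ldots,r\}^k$, define
\begin{gather*}
p_j=\int\prod_i\phi_{j_i}(\pi_{t_i})\,dR,\quad\quad v_{j,i}=\frac{\phi_{j_i}}{\mu_{t_i}(\phi_{j_i})},
\\w_j(t,x)=1+\sum_i\chi_i(t)\,\bigl\{v_{j,i}(x)-\mu_t(v_{j,i})\bigr\}.
\end{gather*}
Here, the $\chi_i:[0,1]\rightarrow[0,1]$ are continuous, $\chi_i(t_i)=1$, and their supports are disjoint and so small that all the $w_j$ are positive. Then $w_j$ is continuous, $\mu_t(w_j(t,\cdot))=1$ and $\sum_jp_jw_j=1$. By Corollary \ref{lsc}, some $P_j\sim P^*$ has marginals $w_j(t,\cdot)\,\mu_t$. Hence, $P=\sum_jp_jP_j$ belongs to $\Gamma$ and $P\sim P^*$.

Draw $\omega$ from $R$, then $j$ with probability $\prod_i\phi_{j_i}(\omega_{t_i})$, and then $\omega'$ from $P_j$. The path $\omega'$ has law $P$, and $(\omega_{t_i},\omega'_{t_i})$ has law $\lambda_i$. Thus, $\max_i\abs{\omega_{t_i}-\omega'_{t_i}}\le\epsilon$ with probability at least $1-k\epsilon$. It follows that $\int h\,dP\rightarrow\int h\,dR$ as $\epsilon\downarrow 0$.
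\end{proof}

\subsection{Three examples}
In these examples, $T=[0,1]$ and $N(v,\Sigma)$ is the Gaussian law with mean $v$ and covariance $\Sigma$.

\begin{ex}\label{gauss}
Let $P^*$ be the law of a Brownian motion with a standard normal initial value, and let $\mu_t=N(v(t),\Sigma(t))$ with $\Sigma(t)$ non-singular. Then $P\sim P^*$ for some $P\in\Gamma$ if and only if $v$ and $\Sigma$ are continuous. Sufficiency follows from Corollary \ref{lsc}, and necessity from the continuity of the paths.

Such a $P$ may be forced to be non-Markov. Let $d=1$ and $\Sigma(t)=1+t$, and let $v$ be continuous with infinite $3$-variation. Suppose $P=ZP^*$ is a Markov solution with $Z>0$. Given $\F_t$, past and future are independent under both $P$ and $P^*$, and this yields
$$F_t=E(Z\mid\F_{\le t})\,E(Z\mid\F_{\ge t})/Z.$$
An $L_1$-bounded martingale has a.s. finite $3$-variation \cite{LEP}. Hence, so do the positive continuous process $F_t$ and
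$$(1+t)\log F_t=v(t)X_t-v(t)^2/2.$$
Take two paths of $X$ along which this is true, which have finite $3$-variation, and which never meet. Subtracting the corresponding expressions shows that $v$ has finite $3$-variation, a contradiction.
\end{ex}

\begin{ex}\label{lil}
Let $P^*$ be the law of a real Brownian motion starting at $0$. Fix $\theta\ge 0$, let $\mu_0=\delta_0$, and define
$$\mu_t=N\bigl(\theta\sqrt{t/L(t)},\,t\bigr)\quad\text{for }t>0,\quad\text{where }L(t)=\log\log(e^e/t).$$
The flow is smooth for $t>0$, and the total variation distance between $\mu_t$ and $P_t^*$ goes to $0$ as $t\downarrow 0$. We have $F_0=1$ and
$$F_t=\exp\Bigl\{\frac{\theta X_t}{\sqrt{t\,L(t)}}-\frac{\theta^2}{2L(t)}\Bigr\}.$$
By the law of the iterated logarithm, $\liminf_{t\downarrow 0}F_t=e^{-\theta\sqrt{2}}$ a.s. Therefore,
$$\xi>0\text{ a.s.}\quad\quad\text{and}\quad\quad\kappa=\kappa(0)=e^{-\theta\sqrt{2}}.$$
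If $\theta>0$, there are equivalent finitely additive couplings, but no member of $\Gamma$ is even absolutely continuous. The largest absolutely continuous part has mass exactly $e^{-\theta\sqrt{2}}$. If the mean of $\mu_t$ is replaced by any continuous function which is $o(\sqrt{t/L(t)})$ as $t\downarrow 0$, then $\kappa=1$ and an equivalent $P\in\Gamma$ exists.
\end{ex}

\begin{ex}
Condition (B) cannot be replaced by positivity of the transition densities. Let $P^*$ be the law of $(Y,V)$, where $V$ is a real Brownian motion, $Y_t=Y_0+\int_0^tV_s\,ds$, and $(Y_0,V_0)$ is standard normal. This is a Markov process with smooth positive Gaussian transition densities, and (A) holds by the proof of Lemma \ref{diff}. Let $\mu_t$ be the law of $(Y_t+t,V_t)$. Then $(F_t)$ has positive continuous paths, so that $\xi>0$ a.s. and $\kappa=1$. However, if $P\in\Gamma$ and $P\ll P^*$, Fubini's theorem gives
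$$1=\int(Y_1-Y_0)\,dP=\int_0^1\int V_s\,dP\,ds=0.$$
\end{ex}

\section{Absolutely continuous and equivalent couplings in discrete time}\label{disc}

In this section, $T=I=\{1,2,\ldots\}$. Regularity is replaced by
\begin{gather}\label{posi}
P_n^*\otimes P_{n+1}^*\ll P^*\circ(\pi_n,\pi_{n+1})^{-1}\quad\quad\text{for all }n.
\end{gather}
This holds for product measures and for chains with strictly positive transition densities. The only bottleneck is now at infinity, and accordingly we let
$$\xi=\inf_nF_n\quad\quad\text{and}\quad\quad\kappa=E\bigl(\liminf_nF_n\bigr).$$
The coupling can be written down explicitly, and the case $P\ll P^*$ is settled as well.

\begin{thm}\label{chain}
Let $P^*$ be a Markov reference satisfying \eqref{posi}, and let $\mu_n\ll P_n^*$ for all $n$. Then statements {\rm (a)-(d)} of Theorem \ref{main} hold. In addition, $\max_{P\in\Gamma}a(P)=\kappa$ without any assumption on $\xi$. In particular, $P\ll P^*$ for some $P\in\Gamma$ if and only if $\kappa=1$.
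\end{thm}

\begin{proof}
Let $Z$ be a subsolution and $V_k=\inf_{j\ge k}E(Z\mid\F_{\ge j})$. By \eqref{two}, we have $F_n\ge E(V_k\mid\F_{\le n})$ for $n\ge k$. Hence, $\liminf_nF_n\ge V_k$ a.s. As $k\rightarrow\infty$, the variable $V_k$ increases to the conditional expectation of $Z$ given the tail $\sigma$-field. Thus, $E(Z)\le\kappa$.

Next, write $\pi_{\ge n}=(\pi_n,\pi_{n+1},\ldots)$ and let $P_{\ge n}^*$ be its law under $P^*$. Let $r_n$ be the density in \eqref{posi}. By the Markov property, $P_n^*\otimes P_{\ge n+1}^*$ has density $r_n(\pi_n,\pi_{n+1})$ with respect to $P_{\ge n}^*$. By induction,
\begin{gather}\label{free}
P_1^*\otimes\ldots\otimes P_{k-1}^*\otimes P_{\ge k}^*\ll P^*\quad\quad\text{for all }k.
\end{gather}
Statement (a) follows by taking a cluster point of $\mu_1\otimes\ldots\otimes\mu_{k-1}\otimes P_{\ge k}^*$.

Let $Z_0=0$, $Z_k=\inf_{n\ge k}F_n$ and $z_k=E(Z_k)$, so that $z_k\uparrow\kappa$. Since $Z_n\le F_n$, there is a probability measure $\nu_n\ll P_n^*$ such that
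$$\mu_n=(Z_nP^*)\circ\pi_n^{-1}+(1-z_n)\,\nu_n.$$
Define
$$\rho=\sum_{k=1}^\infty\nu_1\otimes\ldots\otimes\nu_{k-1}\otimes\Bigl[\bigl((Z_k-Z_{k-1})P^*\bigr)\circ\pi_{\ge k}^{-1}\Bigr].$$
The measure $\rho$ has mass $\kappa$, and $\rho\ll P^*$ by \eqref{free}. Splitting the sum into $k\le n$ and $k>n$,
$$\rho\circ\pi_n^{-1}=(Z_nP^*)\circ\pi_n^{-1}+(\kappa-z_n)\,\nu_n\le\mu_n.$$
Thus, $d\rho/dP^*$ is a subsolution with mean $\kappa$. The term $k=1$ shows that $d\rho/dP^*\ge\xi$ a.s. All the remaining assertions now follow from Lemma \ref{pos} and the last paragraph of the proof of Theorem \ref{main}.
\end{proof}

\begin{cor}\label{kak}
Let $P^*=\otimes_nP_n^*$ and $\mu_n\ll P_n^*$ for all $n$. There is $P\in\Gamma$ such that $P\ll P^*$ if and only if
\begin{gather}\label{series}
\sum_nP_n^*(f_n<1-\epsilon)<\infty\quad\quad\text{for all }\epsilon>0.
\end{gather}
There is $P\in\Gamma$ such that $P\sim P^*$ if and only if, in addition, $\mu_n\sim P_n^*$ for all $n$.
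\end{cor}

\begin{proof}
By independence, $\liminf_nF_n=\kappa$ a.s., and $\kappa\le 1$ by Fatou's lemma. By the Borel--Cantelli lemmas, $\kappa=1$ amounts to \eqref{series}. If $\kappa=1$, then $\xi>0$ a.s. if and only if $F_n>0$ a.s. for each $n$.
\end{proof}

For instance, if $P_n^*=N(0,1)$ and $\mu_n=N(v_n,1)$, condition \eqref{series} reads
$$\sum_n\exp(-\epsilon/v_n^2)<\infty\quad\quad\text{for all }\epsilon>0.$$
It holds if $v_n=o(1/\sqrt{\log n})$, whereas the product coupling is equivalent to $P^*$ only if $\sum_nv_n^2<\infty$.

Two questions are not settled here.

The first is the existence of $P\in\Gamma$ with $P\ll P^*$, in continuous time, when $P^*(\xi=0)>0$. For regular $P^*$, the condition $\kappa=1$ is still necessary by Theorem \ref{main}(d), but it is no longer sufficient. Take $P^*$ as in Example \ref{gauss}, with $d=1$, and $\mu_t=t\,\nu+(1-t)\,\nu'$, where $\nu$ and $\nu'$ have continuous densities supported by disjoint compact intervals. Then $\kappa=1$, but no continuous process has these marginals. A full criterion must also account for the conservation of mass in the regions which the paths cannot leave.

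The second is the martingale version of Theorems \ref{main} and \ref{chain}, namely, the existence of an equivalent martingale measure with given marginals. For finitely many marginals, this question is raised in \cite{NWZ} and \cite{RIGO}. Our proofs use that any variable between $0$ and a subsolution is again a subsolution, and this fails under a martingale constraint.

\end{document}
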